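# When better estimates give worse coverage: sharp thresholds for Lloyd's algorithm under Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ agents estimates a sensory function by Gaussian regression and then runs Lloyd's algorithm on the estimate. We ask whether a more accurate estimate leads to better coverage. We answer for large teams on a closed curve and Matérn fields of smoothness $\nu\ge1/2$. If $\nu>3/4$, every centroidal Voronoi partition of the estimate is asymptotically optimal. If $\nu<3/4$, this holds only while the number of equally spaced measurements stays below $N^{4\nu-1/2}$, up to logarithmic factors. Above that number the team freezes: the mean displacement of the agents tends to zero, uniformly over initial positions and over time. In particular, a team with limited noisy data can reach optimal coverage where a team that knows the function exactly gains asymptotically nothing.

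## I. INTRODUCTION

Teams of mobile sensors are used to watch coastlines, perimeters and other regions in which some places matter more than others. Coverage control positions the agents according to a sensory function that describes this importance. Its standard tool is Lloyd's algorithm [1], [2], in which each agent repeatedly moves to the centroid of its Voronoi region.

When the sensory function is unknown, it has to be learned [3]. Carron, Todescato, Carli, Schenato and Pillonetto [4] model it as a Gaussian random field and work in two phases. The agents take measurements until the posterior variance is below a threshold, and then run Lloyd's algorithm on the posterior mean. The guarantees in [4], and in later work such as [5], [6], concern the accuracy of the estimate and the approach to *some* centroidal Voronoi partition. They leave aside how good that partition is. We ask: **does a longer first phase lead to better coverage?**

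For a known density on an interval, the centroidal partition is unique under log-concavity [7], and the asymptotics of global minimizers are classical [8]. The closest dynamical result is that of Caglioti, Golse and Iacobelli [9]. They show that the associated gradient flow stays close to a continuum equation leading to the optimal distribution of agents, for smooth, nearly constant densities and suitably prepared initial positions. Lloyd's algorithm is also known to stall on finite noisy samples in high dimension, by a different mechanism [10]. These results do not determine its behavior on a rough random field, or on an estimate that becomes rougher as data accumulate.

We show that the answer can be negative, even with a correct prior and free measurements, and we locate the transition in both smoothness and sample size. On one side of it, all trajectories reach asymptotically optimal coverage, with no smallness or preparation assumption. On the other, no trajectory changes the macroscopic distribution of the agents. For the Laplacian kernel, the transition occurs at about $\sqrt N$ measurements per agent. To our knowledge, neither threshold was known.

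The underlying length scale comes from the collective pinning heuristic of Larkin and Ovchinnikov [11]; see [12] for an upper bound on the pinning force of an elastic line. Comparison with stationary barriers is standard in that subject [13], [14], as is the description of equilibrium chains by area-preserving maps [15]. Here there is no external force or separate disorder. One correlated field determines the stiffness of the chain of agents, drives it and obstructs it. The main work is to separate these effects and to build barriers with any prescribed distribution of agents.

Section II collects preliminaries, Section III gives the model and Section IV the algorithm. The results are in Section V and conclusions in Section VI. The Appendix proves the general criterion behind them.

## II. MATHEMATICAL PRELIMINARIES

Let $\mathcal X=\mathbb R/\mathbb Z$. Functions on $\mathcal X$ are identified with periodic functions on $\mathbb R$. A *configuration* is a strictly increasing sequence $\mathbf x=(x_i)_{i\in\mathbb Z}$ with $x_{i+N}=x_i+1$. Its Voronoi regions are
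$$V_i=\left[\frac{x_{i-1}+x_i}{2},\frac{x_i+x_{i+1}}{2}\right].$$
For a continuous $f>0$, the coverage function is
$$H(\mathbf x;f)=\sum_{i=1}^N\int_{V_i}(q-x_i)^2f(q)\,dq .$$
Its minimum $H_N^*(f)$ satisfies
$$12N^2H_N^*(f)\to\Big(\int_{\mathcal X} f^{1/3}\Big)^3. \tag{1}$$
This is [8, Theorem 6.2] for an interval, and cutting the circle costs at most one agent.

### A. Coverage control algorithm

Lloyd's algorithm sets $x_i(k+1)$ equal to the $f$-centroid of $V_i(\mathbf x(k))$. Its fixed points are the *centroidal* configurations. The centroid of an interval increases with both endpoints, so $x_i(k+1)$ is increasing in $x_{i-1}(k),x_i(k),x_{i+1}(k)$.

The value $H(\mathbf x(k);f)$ decreases to the value of a centroidal configuration. Indeed, the decrease is strict away from fixed points, so it suffices to exclude collisions in the limit. With $\alpha=\min f/(4\max f)$, each new distance between neighbors is at least $\alpha$ times the largest of the three old distances around it. Hence all distances are at least $\alpha^N/N$ for $k\ge N$.

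### B. Gaussian suprema

We use two standard inequalities [16]. Let $X$ be a continuous zero-mean Gaussian field with reproducing kernel Hilbert space (RKHS) $\mathcal H$. For a continuous seminorm $\|\cdot\|$, set $v=\sup_{\|h\|_{\mathcal H}\le1}\|h\|$. Then
$$\Pr\big[\|X\|\ge \mathbb E\|X\|+r\big]\le e^{-r^2/(2v^2)}. \tag{2}$$
For the absolute value of a linear functional, $v$ is the standard deviation of that functional.

Next, suppose that for each $j\ge0$ the index set of a zero-mean Gaussian process is covered by $n_j$ sets, on each of which increments have standard deviation at most $\delta_j$. Here $n_j\ge2$ increases, $\delta_j\downarrow0$, and all variables have standard deviation at most $\delta_0$. Dudley's inequality gives
$$\mathbb E\sup|X|\le C\sum_j\delta_j\sqrt{\log n_{j+1}}. \tag{3}$$

In particular, if $\operatorname{Var}X(q)\le v^2$ and $\mathbb E(X(q)-X(q'))^2\le n^Cv^2|q-q'|$ on $\mathcal X$, then for large $n$
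$$\Pr\big[\|X\|_\infty>v\log n\big]\le e^{-c\log^2n}. \tag{4}$$

## III. PROBLEM FORMULATION

The sensory function $\mu$ is a zero-mean Gaussian field with covariance
$$K(q,q')=\sum_{m\in\mathbb Z}\lambda_me^{2\pi \mathrm im(q-q')},\qquad \lambda_m=\lambda_{-m}\asymp(1+|m|)^{-2\nu-1},\qquad \nu\ge\tfrac12 .$$
This includes the periodic Matérn kernels, with $\nu=1/2$ the Laplacian kernel. Coverage requires a positive density, so our statements hold almost surely on the event $\{\min\mu>0\}$. This event has positive probability because $\lambda_0>0$.

A measurement at $q$ returns $\mu(q)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. Performance is measured by the true cost $H(\cdot\,;\mu)$.

## IV. THE ALGORITHM

### A. Phase I: function estimate

The agents collect measurements $y_j$ at the points $j/t$, $1\le j\le t$. Adaptive locations are considered in Proposition 2. Put
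$$\tilde y_m=\frac1t\sum_jy_je^{-2\pi \mathrm imj/t},\qquad d_m=\mathbb E|\tilde y_m|^2=\sum_{l\equiv m\ (\mathrm{mod}\ t)}\lambda_l+\frac{\sigma^2}t .$$
Distinct residues modulo $t$ give orthogonal variables, so the posterior mean is
$$\hat\mu_t(q)=\sum_m\frac{\lambda_m}{d_m}\tilde y_me^{2\pi \mathrm imq}. \tag{5}$$
We write $\hat\mu_\infty=\mu$ for exact knowledge.

### B. Phase II: agents dynamics

Starting from any configuration $\mathbf x(0)$, the agents run Lloyd's algorithm with $f=\hat\mu_t$.

## V. CONVERGENCE PROPERTIES OF THE ALGORITHM

The outcome is decided by
$$\Gamma_N=\min\big\{N^{3/2-2\nu},\ t\,N^{1/2-4\nu}\big\}.$$

**Proposition 1.** *Let $t=t_N$ satisfy $N\log^4N\le t\le\infty$. Almost surely on $\{\min\mu>0\}$, the estimate is positive for large $N$ and the following hold as $N\to\infty$.*

*(i) If $\Gamma_N\log^3N\to0$, coverage is asymptotically optimal from every initial configuration:*
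$$\sup_{\mathbf x(0)}\ \limsup_{k\to\infty}\frac{H(\mathbf x(k);\mu)}{H_N^*(\mu)}\to1. \tag{6}$$

*(ii) If $\Gamma_N/\log^3N\to\infty$, the team freezes:*
$$\sup_{\mathbf x(0)}\ \sup_{k\ge0}\ \frac1N\sum_{i=1}^N|x_i(k)-x_i(0)|\to0. \tag{7}$$
*In particular, from equally spaced initial positions and uniformly in $k$,*
$$\frac{H(\mathbf x(k);\mu)}{H_N^*(\mu)}\to\frac{\int\mu}{(\int\mu^{1/3})^3}>1. \tag{8}$$

*Proof.* We apply Proposition 6 of the Appendix. The increments of $\mu$, $\hat\mu_t$ and $\mu-\hat\mu_t$ have variance at most $C|q-q'|$. Comparison with the average of the $\lceil\sqrt t\rceil$ nearest measurements bounds the posterior variance by $Ct^{-1/2}$. By (4) and Borel–Cantelli, $\|\hat\mu_t-\mu\|_\infty\to0$ almost surely. Hence $H(\mathbf x;\hat\mu_t)/H(\mathbf x;\mu)\to1$ uniformly in $\mathbf x$.

Write $\hat\mu_t=g+E$, where $g$ contains the frequencies $|m|<t/2$ in (5). The field $g$ is stationary and Gaussian, with spectrum
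$$s_m=\lambda_m^2/d_m\asymp\min\{\lambda_m,t\lambda_m^2\},\qquad |m|<t/2 .$$
Each of the $t$ residue classes contributes at most $(t/\sigma^2)\,Ct^{-4}$ to the variance of $E(q)$. By (4), almost surely for large $N$,
$$\|E\|_\infty\le\frac{C\log t}{t}\le\frac{C}{N\log^3N}.$$
For $t=\infty$, take $g=\mu$ and $E=0$.

Define $\epsilon$ by $\epsilon^2=N^{-3/2}\max\{\Gamma_N,\log^{-4}N\}$. Then $\|E\|_\infty=o(\epsilon^{4/3})$. If $\nu\le1$, both exponents $2\nu+1$ and $4\nu+2$ lie in $[2,6]$, which gives the spectral bounds of Assumption 4. If $\nu>1$, these follow from $s_m\le C|m|^{-3}$. In case (ii) we have $t\gg N$ and $s_m\asymp\epsilon^2/N$ for $|m|\asymp N$, so Assumption 5 also holds. Proposition 6, together with (1) and Section II-A, gives (6) and (7).

For equally spaced initial positions, $12N^2H(\mathbf x(0);\mu)\to\int\mu$. Since the estimated cost decreases, this gives the upper bound in (8). By (7), the empirical distribution of $\mathbf x(k_N)$ tends to the uniform one for every sequence $k_N$. An arc $J$ containing $n$ agents contributes at least
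$$\frac{|J|^3\min_J\mu}{12(n+1)^2}$$
to the cost. Summing over a fine fixed partition gives the lower bound. The inequality in (8) is Jensen's, and it is strict because $\mu$ is almost surely nonconstant. ∎

Freezing does not depend on measuring on a grid. It also occurs under the stopping rule of [4], whatever the exploration strategy.

**Proposition 2.** *Let $1/2\le\nu<3/4$. In Phase I, choose each location by any rule based on past data and independent randomization. Suppose the phase ends at an almost surely finite stopping time at which the maximum posterior variance is at most $N^{-2}$. Then (7) and (8) hold almost surely on $\{\min\mu>0\}$.*

*Proof.* Given the data, $\mu-\hat\mu$ is a zero-mean Gaussian field with covariance dominated by $K$. By (4), almost surely for large $N$,
$$\|\hat\mu-\mu\|_\infty\le N^{-1}\log N=o(N^{-4\nu/3}).$$
Apply Proposition 6 with $g=\mu$, $E=\hat\mu-\mu$ and $\epsilon=N^{-\nu}$. Then (8) follows as before. ∎

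**Example 3.** Take the Laplacian kernel and let each agent collect $r=t/N$ measurements. Coverage is asymptotically optimal if
$$\log^4N\le r\ll\sqrt N/\log^3N,$$
and the team freezes if $r\gg\sqrt N\log^3N$.

Discarding information removes the problem. If Phase II uses only the frequencies $|m|\le N^{2/3}$ of $\hat\mu_t$, Assumption 4 holds with $E=0$ and $\epsilon=N^{-3/4}\log^{-2}N$. The discarded part tends uniformly to zero by (4). Hence (6) holds for every $t\ge N\log^4N$, including $t=\infty$. ∎

## VI. CONCLUSIONS

For rough sensory fields, Lloyd's algorithm benefits from the smoothing in Gaussian regression. A long estimation phase removes that smoothing and exposes oscillations on the scale of the agent spacing. They have a negligible relative effect on the cost of any configuration, yet they prevent the team from redistributing.

The results are asymptotic and one-dimensional, and the sharp sample threshold is proved for equally spaced measurements. We do not settle the window $\log^{-3}N\lesssim\Gamma_N\lesssim\log^3N$, which contains exact knowledge at $\nu=3/4$. The planar case also remains open, since the comparison principle used here is not available there.

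## APPENDIX: A SPECTRAL CRITERION FOR FREEZING

The following heuristic motivates the proof but is not used in it. Oscillations of size $\epsilon$ change the relative spacing by about $\epsilon\sqrt L$ across $L$ agents. This can shift the agents by a full spacing when $\epsilon\sqrt L\approx1/L$, that is, when $L\approx\epsilon^{-2/3}$. If the $N/L$ groups cooperate, they sustain a total change of $N/L^2=(N^{3/2}\epsilon^2)^{2/3}$.

### A. Assumptions

**Assumption 4 (upper spectral bound).** For each $N$, $f=g+E$, where $g$ is a zero-mean stationary Gaussian field on $\mathcal X$ with spectrum $(s_m)$. For some $\epsilon=\epsilon_N\in[N^{-3/4}\log^{-2}N,\,N^{-1/2}]$ and all $m\neq0$,
$$s_m\le Cm^{-2},\qquad s_m\le \frac{C\epsilon^2}N\Big[\Big(\frac Nm\Big)^2+\Big(\frac Nm\Big)^6\Big].$$
The function $E$ is continuous, may depend on $g$ in any way, and satisfies $\|E\|_\infty=o(\epsilon^{4/3})$ almost surely.

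**Assumption 5 (lower spectral bound).** For every $a>1$ there is $c>0$ such that $s_m\ge c\epsilon^2/N$ for $N/a\le|m|\le aN$ and all large $N$.

### B. Optimality and freezing

**Proposition 6.** *Let Assumption 4 hold. Almost surely on the event that $f$ lies between two positive constants for all large $N$, the following hold.*

*(i) If $N^{3/2}\epsilon^2\log^3N\to0$, then $12N^2H(\mathbf x;f)=(\int f^{1/3})^3+o(1)$ uniformly over centroidal configurations.*

*(ii) If Assumption 5 holds and $N^{3/2}\epsilon^2/\log^3N\to\infty$, then Lloyd's algorithm for $f$ satisfies (7).*

*Proof.* Fix an integer $b$, as large as we wish, and work on the event that $2/b\le f\le b/2$ for large $N$. Constants may depend on $b$. Each probabilistic estimate below fails with probability at most $e^{-c\log^2N}$, and polynomially many are used for each $N$. Almost surely, they therefore all hold for large $N$.

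Split $g=U+W$, where $U$ contains the frequencies $|m|\le\Omega:=N^{19/20}$. The two parts are independent, with $\operatorname{Var}U'(q)\le C\Omega$ and $\operatorname{Var}W(q)\le C\epsilon^2N^{1/4}$. By (4) and the range of $\epsilon$,
$$\|f-U\|_\infty+N^{-1}\|U'\|_\infty=o(\epsilon^{2/3}). \tag{9}$$
We condition on $U$, assuming this bound on $U'$ and $1/b\le U\le b$. Put
$$\Theta(q)=\int_0^qU^{1/3},\qquad \theta=\Theta(1).$$
In Steps 1 and 2, $L$ is any integer with $\epsilon^{-2/3}/(2\log N)\le L\le\epsilon^{-2/3}$.

**Step 1: how the spacing varies at equilibrium.** A *chain* is a strictly increasing sequence of points, and its *gaps* are the intervals $I_i=[x_i,x_{i+1}]$. A gap $I=[x,x']$ has length $\ell=x'-x$ and *size* $p(I)=\Theta(x')-\Theta(x)$. Write $p_i=p(I_i)$. Define the weighted averages
$$h_I^+=8\int_0^{1/2}s\,h(x+\ell s)\,ds,\qquad h_I^-=8\int_0^{1/2}s\,h(x'-\ell s)\,ds,$$
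and set $P^\pm(I)=\ell^2f_I^\pm/8$. Then
$$\int_{V_i}(q-x_i)f(q)\,dq=P^+(I_i)-P^-(I_{i-1}).$$
Call a chain an *orbit* if this vanishes at every interior point, and a *barrier* if it is nonpositive there. In a barrier, each centroid lies at or to the left of its agent.

The quantity $P^+$ increases from $0$ to $\infty$ as $x'$ moves right, and so does $P^-$ as $x$ moves left. Thus each gap extends uniquely to an orbit in both directions. Consecutive lengths have ratio in $[1/b,b]$, and (9) gives
$$\log(p_{i\pm1}/p_i)=o(1/L)\qquad\text{whenever }p_i=O(1/N). \tag{10}$$

Define
$$\xi_I(h)=h_I^--h_I^+-\tfrac13\big(h(x')-h(x)\big),\qquad S(x_0,\dots,x_n;h)=\frac L2\sum_{i<n}\frac{\xi_{I_i}(h)}{U(x_i)}.$$
For absolutely continuous $h$,
$$\xi_I(h)=\int_Ih'(q)\,\kappa\Big(\frac{q-x}\ell\Big)dq,\qquad \kappa(s)=4\min(s,1-s)^2-\tfrac13. \tag{11}$$
Since $\kappa$ has mean zero and is symmetric about $1/2$, $\xi_I$ annihilates quadratic polynomials.

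We claim that an orbit with $n\le4L$ and $Np_i\in[1/(4b),4b]$ for $0\le i<n$ satisfies, uniformly,
$$L\log(p_n/p_0)=S(x_0,\dots,x_n;W)+o(1). \tag{12}$$
By (9), expanding the logarithms around $U(x_i)$ gives
$$\log\frac{P^-(I_i)}{P^+(I_i)}-\frac13\log\frac{f(x_{i+1})}{f(x_i)}=\frac{\xi_{I_i}(f)}{U(x_i)}+o(L^{-2}).$$
The left side telescopes along an orbit. Moreover,
$$\log P^+(I_i)-\tfrac13\log f(x_i)=2\log p_i-\log8+o(1/L).$$
This proves (12) with $f$ in place of $W$. The contribution of $E$ is $O(L^2\|E\|_\infty)=o(1)$.

To remove $U$, integrate (11) by parts twenty times, using periodic mean-zero antiderivatives of $\kappa$. For absolute constants $c_j$,
$$\xi_I(U)=\sum_{j=1}^{20}c_j\ell^j\big(U^{(j)}(x')-U^{(j)}(x)\big)+O\big(\ell^{21}\|U^{(21)}\|_\infty\big).$$
Bernstein's inequality and (9) give $N^{-j}\|U^{(j)}\|_\infty=o\big(L^{-1}N^{-(j-1)/20}\big)$, so the remainders contribute $o(1)$ to $S$. By (9) and (10), the weights $(N\ell_i)^j/U(x_i)$ are bounded and have bounded total variation. Summation by parts shows that the other terms also contribute $o(1)$. This proves (12).

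**Step 2: a uniform Gaussian bound.** Consider the grid
$$\mathcal P=\{e^{j/L}/N:j\in\mathbb Z\}\cap[1/(3bN),3b/N].$$
A *block* for $p\in\mathcal P$ is an interval
$$B=\Theta^{-1}\big([u-\tfrac32Lp,\ u+\tfrac32Lp]\big),\qquad u\in p\mathbb Z,\quad |u|\le N.$$
Relative to this block, the *level* of a gap $I$ is $L\log(p(I)/p)$. A chain is *admissible* if all its levels lie in $[-100,100]$. Let $\|h\|_B$ be the supremum of $|S(\cdot\,;h)|$ over admissible chains in $B$.

Let $W'$ be any zero-mean Gaussian field with covariance dominated by that of $W$. Let $h$ lie in the unit ball of the RKHS of $W$, which contains the unit ball for $W'$. We show that
$$\mathbb E\|W'\|_B\le C\epsilon L^{3/2},\qquad \sum_j\|h\|_{B_j}^2\le C\epsilon^2L^3, \tag{13}$$
where the $B_j$ are non-overlapping blocks within one period.

Split $h=h_1+h_2$ into frequencies $|m|\le N$ and $|m|>N$, and put
$$\mathcal E(J)=\int_J\big(N^{-5}|h_1'''|^2+N^{-1}|h_2'|^2\big).$$
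Assumption 4 gives $\mathcal E(\mathcal X)\le C\epsilon^2$. On an interval $J$ of length $O(1/N)$, after subtracting a quadratic Taylor polynomial from $h_1$, we have
$$|h_1'|\le CN\mathcal E(J)^{1/2},\qquad |h_1''|\le CN^2\mathcal E(J)^{1/2},\qquad \int_J|h_2'|\le C\mathcal E(J)^{1/2}. \tag{14}$$
Thus $|\xi_I(h)|\le C\mathcal E(I)^{1/2}$. Cauchy–Schwarz gives $\|h\|_B^2\le CL^3\mathcal E(B)$, which proves the second bound in (13).

For the first, extend each admissible chain by gaps of level zero until it has $4L$ gaps and starts within $\Theta$-distance $p$ to the left of $B$. The original sum is a difference of two initial sums of the extended chain. It therefore suffices to bound initial sums.

Compare two such sums, with $n$ and $n'$ terms, where
$$\max_i|x_i-x_i'|\le\delta/N,\qquad |n-n'|\le\delta^2L,\qquad\delta\le1.$$
Let $J_i$ be the convex hull of $I_i\cup I_i'$. These intervals have bounded overlap. Apart from the factor $L/2$, the difference has three parts.

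- Changes in the weights $1/U(x_i)$, in $\xi_{I_i}(h_1)$ and in the averages of $h_2$ contribute at most $C\delta\mathcal E(J_i)^{1/2}$ per gap. This follows from (11) and (14), because $\kappa+1/3$, extended by zero, is Lipschitz.
- The endpoint values of $h_2$ change by at most $C\epsilon\sqrt\delta$. By summation by parts, their total contribution obeys the same bound.
- The unmatched terms contribute at most $C\epsilon|n-n'|^{1/2}$.

Taking the supremum over $h$, the corresponding increment for $W'$ has standard deviation at most $C\epsilon L(\delta\sqrt L+\sqrt\delta)$.

The sequence $\Theta(x_i)/p-i$ is $(C/L)$-Lipschitz on $\{0,\dots,4L\}$, and its first value ranges over a unit interval. The covering number at resolution $\delta$, including the choice of $n$, is therefore at most
$$\exp\big(C\min\{\delta^{-1},\,L\log(2/\delta)\}\big).$$
Apply (3) with dyadic $\delta$. Use the first entropy bound for the term $\delta\sqrt L$ and the second for $\sqrt\delta$. Both series are $O(\sqrt L)$, proving (13).

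Induction with (10) and (12), in either direction, gives the following deterministic fact.

$(*)$ *Let $J\subseteq B$ be an interval in which all admissible chains satisfy $|S(\cdot\,;W)|\le1$. If an orbit has a gap in $J$ of level $v\in[-90,90]$, then all its gaps meeting $J$ have levels in $[v-2,v+2]$.*

**Step 3: proof of (i).** Take $L=L_1:=\lfloor\epsilon^{-2/3}/\log N\rfloor$. By (2) and (13),
$$\Pr\big[\|W\|_B>1\big]\le e^{-c\log^3N},$$
so $(*)$ applies to every block. Recentering the block every $L_1$ gaps, we find that any orbit with $Np_0\in[1/(2b),2b]$ satisfies
$$|\log(p_n/p_0)|\le\frac2{L_1}\Big\lceil\frac{|n|}{L_1}\Big\rceil, \tag{15}$$
provided the right side is at most $1/4$. This estimate holds in both cases of the proposition.

A centroidal configuration is a periodic orbit with mean gap size $\theta/N$. By (10), one of its gaps has size $(1+o(1))\theta/N$. In case (i), $N/L_1^2\to0$, so by (15) they all do. Each gap contributes $(1+o(1))p_i^3/12$ to $H$, and $\theta=\int f^{1/3}+o(1)$. This proves (i).

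For (ii), take $L=\lfloor c_0\epsilon^{-2/3}\rfloor$, with $c_0\in(0,1)$ so small that the first bound in (13) is at most $1/8$. Put $R=\lceil\log^2N\rceil$.

**Step 4: some orbit nearly preserves its spacing.** Say that $[x,x']$ lies *over* $a$ if $x\le a<x'$. We claim that for $a<a'$ and $p\in\mathcal P$, some orbit has a gap of size at most $p$ over $a$ and a gap of size greater than $pe^{-1/L}$ over $a'$.

On the set of gaps, consider the measure
$$d\omega=\tfrac14(x'-x)\,f\Big(\frac{x+x'}2\Big)\,dx\,dx' .$$
Its density equals both $\partial_{x'}P^+$ and $-\partial_xP^-$. Hence the bijections $I\mapsto(x,P^+(I))$ and $I\mapsto(x',P^-(I))$ both carry $\omega$ to Lebesgue measure. The map taking a gap to its successor therefore preserves $\omega$.

By (9), the gaps over any point with size at most $p$ have measure
$$\frac{p^3}{12}\big(1+o(1/L)\big). \tag{16}$$
Almost all such gaps over $a$ have an orbit that passes $a'$. Indeed, the forward images of the exceptional set are disjoint, have equal measure, and consist of gaps in $[a,a']$, which form a set of finite measure. Passage from $a$ to $a'$ is thus defined almost everywhere, injective and measure-preserving. By (16), its image cannot be contained in the gaps of size at most $pe^{-1/L}$. This proves the claim.

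By (10), the orbit obtained has a gap of size in $[pe^{-1/L},p]$ between the two given gaps. Suppose that $Np\in[2/(3b),3b/2]$ and $a'-a=O(RL/N)$. Then (15) shows that all its gaps within distance $O(RL/N)$ of $a$ have size $(1+o(1))p$.

**Step 5: favorable blocks are frequent.** Fix $\tau=10^{-4}$ and a smooth $\chi\ge0$ supported in $[0,1]$, with integral one. For a block $B$, set $q_B=\Theta^{-1}(u)$, $\phi(q)=(\Theta(q)-u)/p$ and
$$\psi_B(q)=-\frac{\pi U(q_B)}{2\tau L^2}\,\chi\Big(\frac{\phi(q)}{\tau L}\Big)\sin\big(2\pi\phi(q)\big),$$
extended periodically. Since $\int_0^1\kappa(s)\cos(2\pi s)\,ds=-2/\pi^2$, formula (11) gives, uniformly over admissible chains in $B$,
$$S(x_0,\dots,x_n;\psi_B)=\frac1{\tau L}\sum_{i<n}\chi\Big(\frac{\phi(x_i)}{\tau L}\Big)\cos\big(2\pi\phi(x_i)\big)+o(1). \tag{17}$$
Call $B$ *good* if $\|W-\zeta\psi_B\|_B\le1$ for some $\zeta\in[40,41]$. We show that any $R$ adjacent blocks $B_1,\dots,B_R$ for the same $p$ contain a good one, except with probability $e^{-cR}$.

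Write $\psi_j=\psi_{B_j}$. Let $\tilde\psi_j$ be its projection onto the frequencies $N/a\le|m|\le aN$, for a large constant $a$. Outside this range, the phases $\pm\phi(q)-mq$ have derivative at least $c(N+|m|)$ in absolute value. Their derivatives of order $r+1\ge2$ are $O(N\Omega^r)$, and the $r$-th derivative of the amplitude is $O(\Omega^r)$. Repeated integration by parts bounds these Fourier coefficients by $C_r(\Omega/(N+|m|))^r$ for every $r$. Hence
$$\|\psi_j-\tilde\psi_j\|_\infty=O(N^{-10}).$$

The $\psi_j$ have disjoint supports and $\|\psi_j\|_2^2\le C/(NL^3)$. By Assumption 5, in the RKHS $\mathcal H$ of $W$,
$$\Big\|\sum_j\gamma_j\tilde\psi_j\Big\|_{\mathcal H}^2\le\frac C{\epsilon^2L^3}\sum_j\gamma_j^2\le A^2\sum_j\gamma_j^2$$
for a constant $A$. The covariance of $W$ therefore dominates $A^{-2}\sum_j\tilde\psi_j\otimes\tilde\psi_j$. In distribution,
$$W=W'+\sum_j\zeta_j\tilde\psi_j,$$
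where the $\zeta_j$ are independent $\mathcal N(0,A^{-2})$ variables and $W'$ is an independent Gaussian field to which (13) applies.

By (13), the seminorm $R^{-1}\sum_j\|\cdot\|_{B_j}$ has mean at most $1/8$ at $W'$, and its parameter $v$ in (2) is $O(R^{-1/2})$. Except with probability $e^{-cR}$, at least half of the blocks thus satisfy $\|W'\|_{B_j}\le1/2$. By independence, and with a similar exception, one of them has $\zeta_j\in[40,41]$, while $\max_l|\zeta_l|\le N$. Since $\|h\|_B\le CL^2\|h\|_\infty$, the projection errors are negligible, and that block is good.

**Step 6: a good block lets a barrier increase its spacing.** Suppose that barriers $z$ and $z'$ extend across a closed interval, and that $z'$ has at least two more points in it than $z$. By the pigeonhole principle,
$$z_i\le z'_j<z'_{j+1}\le z_{i+1}$$
for some $i,j$. The spliced chain $\dots,z_{i-1},z_i,z'_{j+1},z'_{j+2},\dots$ is again a barrier. Indeed, the gap to the right of $z_i$ has been shortened, and the gap to the left of $z'_{j+1}$ has been lengthened. The size of the new gap lies between those of the two old ones.

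Let $B$ be good, with left and right thirds $B^-$ and $B^+$. Let $w$ be the orbit with $w_0=q_B$ whose gap $[w_0,w_1]$ has level $-15$. Since $\psi_B$ vanishes on the left half of $B$, $(*)$ shows that the gaps of $w$ meeting $B^-$ have levels in $[-18,-12]$.

To the right of $q_B$, (12) and (17) show inductively that the levels stay in $[-58,58]$. Consequently $|\phi(w_i)-i|\le0.011$ on the support of $\psi_B$, and the cosines in (17) exceed $0.99$. Beyond that support, the levels in $B$ are at least
$$-15+0.99\cdot40-1-o(1)>20.$$
Each third has $\Theta$-length $Lp$. So $w$ has at least $L+11$ points in $B^-$ and at most $L-18$ points in $B^+$.

Now let $z$ and $z'$ be orbits whose gaps near $B$ have size $(1+o(1))p$. Suppose that $z$ has level at least $-1$ over the left end of $B$, and that $z'$ has level at most $1$ over the right end.

The levels of $z$ in $B^-$ are at least $-4$. Otherwise, by (10), one would lie in $[-5,-4]$, contradicting $(*)$. Thus $z$ has at most $L+6$ points in $B^-$. Similarly, $z'$ has at least $L-6$ points in $B^+$. We can therefore splice $z$ to $w$ in $B^-$, and $w$ to $z'$ in $B^+$.

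**Step 7: barriers with a prescribed profile.** Let $Y$ be a bounded, continuous, piecewise linear function on $[-1,1]$, with a bounded number of pieces and slopes in $[1/b,b]$. We construct a barrier $\bar x_{-N},\dots,\bar x_N$ such that, uniformly in such $Y$,
$$\max_i|\Theta(\bar x_i)-Y(i/N)|=o(1). \tag{18}$$

Consider any sequence $p^{(j)}\in\mathcal P$ with $Np^{(j)}\in[2/(3b),3b/2]$, whose consecutive terms are equal or adjacent in $\mathcal P$. By Step 5, we can choose good blocks $B_j$ for $p^{(j)}$, separated by between one and $O(R)$ block lengths. Start within $o(1)$ of $\Theta^{-1}(Y(-1))$.

Apply Step 4 with $p=p^{(j+1)}$, from the right end of $B_j$ to the left end of $B_{j+1}$. The resulting orbit starts with level at most $1$ relative to $B_j$ and arrives with level at least $-1$ relative to $B_{j+1}$. Step 6 joins these orbits into one barrier. Its $j$-th stage has $O(RL)$ gaps, all of size $(1+o(1))p^{(j)}$.

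At each stage, move $p^{(j)}$ one step toward the grid value nearest to $Y'(i/N)/N$, where $i$ is the current index. After a change of slope, this value is reached in $O(L)$ stages. These stages contain
$$O(RL^2)=O(\epsilon^{-4/3}\log^2N)=o(N)$$
gaps, by the hypothesis of (ii). Summing the gap sizes proves (18).

**Step 8: proof of (ii).** Fix an integer $M$ and put $\delta=1/M$. Take $b$ large enough that $b^{2/3}\ge3M$. After an integer translation, assume $x_0(0)\in[0,1)$.

Set $X(s)=\Theta(x_{\lceil sN\rceil}(0))$. Let $Y_0$ interpolate linearly the values $Y_0(j\delta)=X((j+1)\delta)$. Then
$$X(s)\le Y_0(s)\le X(s+2\delta),\qquad Y_0(s+1)=Y_0(s)+\theta .$$
On $[-1,1]$, define
$$Y(s)=(1-\delta)Y_0(s)+\delta\big(Y_0(0)+\theta(s+1)\big)+\tfrac12\delta\theta(1+|s|).$$
Its slopes lie in $[\delta\theta/2,3M\theta]\subseteq[1/b,b]$, and
$$Y_0+\tfrac12\delta\theta\le Y\le Y_0+3\delta\theta,\qquad Y(\pm1)=Y(0)\pm\theta+\tfrac12\delta\theta .$$
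For large $N$, the barrier of Step 7 therefore satisfies $x_i(0)\le\bar x_i$ for $|i|\le N$, and $\bar x_0\pm1\le\bar x_{\pm N}$.

By induction, $x_i(k)\le\bar x_i$ for all $k$ and $|i|\le N$. At interior indices this follows from monotonicity and the barrier property. At the endpoints it follows from $x_{\pm N}(k)=x_0(k)\pm1$.

Shifting the index by $r$ increases the sum of $\Theta(x_i(0))$ over a period by $r\theta$. Hence
$$\frac1N\sum_{i=1}^N\big(\Theta(\bar x_i)-\Theta(x_i(0))\big)\le5\delta\theta+o(1).$$
The mean displacement to the right is thus at most $5\delta(\max f/\min f)^{1/3}+o(1)$, uniformly in $\mathbf x(0)$ and $k$. Applying the argument to $f(-q)$ gives the same bound to the left. Letting $M\to\infty$ proves (7). ∎

## REFERENCES

[1] S. P. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[2] J. Cortés, S. Martínez, T. Karatas and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, 2004.

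[3] M. Schwager, D. Rus and J.-J. Slotine, "Decentralized, adaptive coverage control for networked robots," *Int. J. Robot. Res.*, vol. 28, 2009.

[4] A. Carron, M. Todescato, R. Carli, L. Schenato and G. Pillonetto, "Multi-agents adaptive estimation and coverage control using Gaussian regression," arXiv:1407.5807, 2014.

[5] M. Todescato, A. Carron, R. Carli, G. Pillonetto and L. Schenato, "Multi-robots Gaussian estimation and coverage control: from client–server to peer-to-peer architectures," *Automatica*, vol. 80, 2017.

[6] L. Wei, A. McDonald and V. Srivastava, "Multi-robot multitask Gaussian process estimation and coverage," arXiv:2603.11264, 2026.

[7] J. C. Kieffer, "Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[8] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

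[9] E. Caglioti, F. Golse and M. Iacobelli, "A gradient flow approach to quantization of measures," *Math. Models Methods Appl. Sci.*, vol. 25, 2015.

[10] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory, "The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it," arXiv:2602.09936, 2026.

[11] A. I. Larkin and Yu. N. Ovchinnikov, "Pinning in type II superconductors," *J. Low Temp. Phys.*, vol. 34, 1979.

[12] Y. V. Fyodorov, P. Le Doussal, A. Rosso and C. Texier, "Exponential number of equilibria and depinning threshold for a directed polymer in a random potential," *Ann. Phys.*, vol. 397, 2018.

[13] A. A. Middleton, "Asymptotic uniqueness of the sliding state for charge-density waves," *Phys. Rev. Lett.*, vol. 68, 1992.

[14] N. Dirr, P. W. Dondl and M. Scheutzow, "Pinning of interfaces in random media," *Interfaces Free Bound.*, vol. 13, 2011.

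[15] S. Aubry and P. Y. Le Daeron, "The discrete Frenkel–Kontorova model and its extensions I," *Physica D*, vol. 8, 1983.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
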